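# Are a Few Random Probes Enough? The Worst-Case Risk of BestRand

Claude

*Autonomous unpublished manuscript*

## Abstract

BestRand compresses a benchmark by drawing $m$ subsets from a pool and keeping the one that best matches $p$ random probe models. Its theory assumes equally correlated models and controls only their common shift, so it gives no upper bound on the probability of a large mean absolute error (MAE). We ask how large this probability can be when the correlations are arbitrary. In the Gaussian limit of subset sampling, we show that the worst-case probability of exceeding the average MAE of random sampling by a small margin $\varepsilon$ is, up to a constant factor,
$$\exp\Big(-\Theta\big(\min\{(p\varepsilon)^{2/3},\ \varepsilon\sqrt{p\log m},\ \log m,\ n_{\rm eff}\}\big)\Big),$$
where $n_{\rm eff}$ is the effective pool multiplier. The constants do not depend on the number of models. Random probes therefore suppress the long tail under every correlation structure, and a sufficiently long search reduces the number of probes needed from order $\varepsilon^{-2}$ to order $\varepsilon^{-1}$. For unlimited search we also find the leading constant $3/2$ in the exponent and show that no probe-based selection rule improves it.

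## 1 Introduction

Evaluating foundation models is expensive, and a small random subset of a benchmark often gives nearly the same scores as the whole. Ling et al. (2026) observe that such subsets occasionally fail badly because models make correlated errors. Their method, BestRand, screens random subsets with a few probe models and reduces these failures on more than 70 benchmarks.

One feature of this result remains unexplained. The probes are chosen at random and there are only five, yet they protect models that were never observed. If all models share a single factor, any probe sees it. A real model population may instead contain many families, some of which contribute no probe. We therefore ask: **do a few random probes stabilize compression on every benchmark, and how many are needed?**

We answer this question with matching upper and lower bounds. Related work is discussed in Appendix C. Our contributions are as follows.

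- **Worst-case risk.** We determine the exponent of BestRand's high-error risk up to absolute constants, jointly in the probe count, candidate count, pool size and margin. The upper bound concerns the MAE itself and allows arbitrary correlations.
- **Optimality.** With a full pool and unlimited search, the exponent is asymptotic to $\frac32(p\varepsilon)^{2/3}$ once $p\varepsilon\gg(\log p)^{3/2}$. This is optimal among all probe-based selection rules.

## 2 Theory: The Worst-Case Risk of BestRand

**Preliminaries.** A benchmark has $N$ items and a panel of $M$ models with scores in $[0,1]$. We write $\langle u_i\rangle=M^{-1}\sum_{i=1}^M u_i$. For a subset of $k$ items, the error $E_i$ is the subset score of model $i$ minus its full score, and $\mathrm{MAE}=\langle|E_i|\rangle$.

Let $\sigma$ be the largest standard deviation of a model's item scores. We measure errors in units of $\sigma\sqrt{(N-k)/[k(N-1)]}$. In these units, the errors of a uniform subset have covariance $\Gamma$, the score covariance matrix divided by $\sigma^2$. Write $\sigma_i^2=\Gamma_{ii}$.

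**Assumption 1:** $\sigma_i\in[1/2,1]$ for every $i$. For binary scores, this holds whenever all accuracies lie between 7% and 93%. The correlations are unrestricted.

**Assumption 2:** The probes $J=(J_1,\dots,J_p)$ are independent uniform draws from the panel.

**The BestRand procedure.** Draw a uniform pool $P$ of $\min(nk,N)$ items, where $n\ge2$. Draw $m$ independent uniform $k$-subsets of $P$. Keep the one whose probe means are closest in Euclidean distance to those of $P$. The pool accounts for the fraction
$$a=\frac{1/|P|-1/N}{1/k-1/N}\le\frac1n$$
of the sampling variance. We set $n_{\rm eff}=1/a$, which is infinite when the pool is the whole benchmark.

Like Ling et al., we work in the Gaussian limit, which Proposition B.1 justifies. Let $g^0,\dots,g^m$ be independent $\mathcal N(0,\Gamma)$ vectors. Let $g^*$ be the vector among $g^1,\dots,g^m$ that minimizes the imbalance $D(z)=\sum_{l=1}^p z_{J_l}^2$. The error of BestRand is
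$$E^*=\sqrt a\,g^0+\sqrt{1-a}\,g^*.\tag{1}$$

Random sampling has mean MAE $\kappa\langle\sigma_i\rangle$, where $\kappa=\sqrt{2/\pi}$. Define the excess error and the worst-case risk by
$$\mathcal E(z)=\langle|z_i|-\kappa\sigma_i\rangle,\qquad 
\mathrm{Risk}=\sup_{M,\Gamma}\Pr\big(\mathcal E(E^*)>\varepsilon\big).$$
The supremum is over all panels satisfying Assumption 1, and the probability includes the draw of the probes. This is the worse-than-average criterion of Ling et al. with a margin $\varepsilon$. For random sampling and $\varepsilon\le1/10$, the corresponding risk exceeds $1/3$, as a panel of identical models shows.

Throughout, $c$ and $C$ denote positive absolute constants that may change between occurrences. Proofs are in Appendix B.

### 2.1 Why are a few random probes enough?

**Theorem 1.** Let $p\ge1$, $m\ge2$, $a\in[0,1/2]$ and
$$\mathcal I=\min\Big\{(p\varepsilon)^{2/3},\ \varepsilon\sqrt{p\log m},\ \log m,\ n_{\rm eff}\Big\}.$$
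Under Assumptions 1 and 2, for $0<\varepsilon\le1/10$,
$$c\,e^{-C\mathcal I}\ \le\ \mathrm{Risk}\ \le\ C\,e^{-c\mathcal I}.$$
The upper bound holds for every $\varepsilon>0$.

**Why the margin can be as small as $1/p$.** An average over $p$ random models generally has accuracy of order $p^{-1/2}$. BestRand can do better because correlation has two opposing effects. It makes the MAE fluctuate, but it also lets probe matching reduce the errors of unobserved models. The proof bounds the fluctuation that remains in terms of the variance already removed, so the lower mean compensates for most of it.

**Why there are four terms.** Each term is forced by a simple benchmark.

| Term | Panel | Cause of failure |
|---|---|---|
| $(p\varepsilon)^{2/3}$ | One small family among independent models | The family has no probe and a large error |
| $\varepsilon\sqrt{p\log m}$ | The same | The independent probes dominate the search |
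| $\log m$ | Order $\log m$ independent families | The subset with the least squared error has a large absolute error |
| $n_{\rm eff}$ | Identical models | The pool is unrepresentative |

### 2.2 Can any method use the probes better?

Search needs no model evaluations, so it is natural to take a full pool and let $m\to\infty$. The probe coordinates of $g^*$ then tend to zero, while its regression residual on those coordinates is unaffected by selection. Hence $E^*$ converges in law to
$$R=g-\mathbb E[g\mid g_{J_1},\dots,g_{J_p}],\qquad g\sim\mathcal N(0,\Gamma),$$
where the conditional expectation is taken with $J$ fixed. Let $\mathrm{Risk}_\infty=\sup_{M,\Gamma}\Pr(\mathcal E(R)>\varepsilon)$.

**Theorem 2.** Under Assumptions 1 and 2, let $p\to\infty$ with $\varepsilon\le1/10$ and $p\varepsilon/(\log p)^{3/2}\to\infty$. Then
$$\log\mathrm{Risk}_\infty=-\big(\tfrac32+o(1)\big)(p\varepsilon)^{2/3}.$$
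The same lower bound holds for every $m$, every $a$, and every rule that chooses a candidate using only $\Gamma$, $J$ and the probe coordinates of $g^0,\dots,g^m$.

**Why the power is $2/3$.** A family containing a fraction $\varepsilon/y$ of the panel produces excess error about $\varepsilon$ when its error is $y$. It escapes the probes with probability about $e^{-p\varepsilon/y}$ and reaches that error with probability about $e^{-y^2/2}$. The product is largest at $y=(p\varepsilon)^{1/3}$. Theorem 2 shows that, to leading order in the exponent, no correlation structure is worse.

## 3 Analysis of the Design Choices

**(1) Which settings achieve a target risk?**

Let the target risk be $e^{-t}$, with $t$ above an absolute constant and $\varepsilon\le1/10$. By Theorem 1, the following conditions are necessary and sufficient up to absolute constants:
$$n_{\rm eff}\gtrsim t,\qquad \log m\gtrsim t,\qquad p\gtrsim\frac{t^{3/2}}{\varepsilon}+\frac{t^2}{\varepsilon^2\log m}.\tag{2}$$
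In particular, additional probes cannot compensate for a small pool or a very short search.

**(2) Can search replace probes?**

It can up to a point. Fix $t$ and suppose the first two conditions in (2) hold. The smallest margin that can be guaranteed is then of order
$$\frac1{\sqrt{p\,\min\{p,\log m\}}}.$$
It falls from $p^{-1/2}$ for fixed $m$ to $p^{-1}$ when $\log m$ is of order $p$. Further search does not improve its order.

**(3) Does a long search overfit the probes?**

A union bound over candidates would suggest a penalty of order $\sqrt{(\log m)/p}$, which grows with $m$. In the Gaussian limit this penalty does not appear in the risk, since $\mathcal I$ is nondecreasing in $m$.

## 4 Conclusion

In the Gaussian limit, the stability of BestRand does not require a single shared difficulty factor. For models with comparable score variances, random probes control the upper tail of the MAE under arbitrary correlations, and the number required does not grow with the panel. Condition (2) gives the role of each of the method's three parameters. With a full pool and unlimited search, probe matching attains the optimal worst-case exponent.

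## References

- R. Adamczak and P. Wolff. Concentration inequalities for non-Lipschitz functions with bounded derivatives of higher order. *Probab. Theory Related Fields*, 2015.
- T. W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. AMS*, 1955.
- F. Bach. Sharp analysis of low-rank kernel matrix approximations. *COLT*, 2013.
- S. Bowyer, A. Locatelli and K. Cao. Efficient benchmarking is just feature selection and multiple regression. arXiv:2605.25773, 2026.
- O. Catoni. PAC-Bayesian bounds for the Gram matrix and least squares regression with a random design. Preprint, 2016.
- D. Das et al. MINCE: Shrinking LLM evaluation datasets via few-model Monte Carlo calibration. arXiv:2606.22826, 2026.
- B. Efron. Increasing properties of Pólya frequency functions. *Ann. Math. Statist.*, 1965.
- R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probab. Theory Related Fields*, 2020.
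- J. Hájek. Limiting distributions in simple random sampling from a finite population. *Publ. Math. Inst. Hungar. Acad. Sci.*, 1960.
- C. Houdré, V. Pérez-Abreu and D. Surgailis. Interpolation, correlation identities, and inequalities for infinitely divisible variables. *J. Fourier Anal. Appl.*, 1998.
- B. Laurent and P. Massart. Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.*, 2000.
- X. Li, P. Ding and D. B. Rubin. Asymptotic theory of rerandomization in treatment-control experiments. *PNAS*, 2018.
- G. Ling, S. Zhong, L. Yang, H. Yang, N. Li and Z. Huang. Random is almost enough? Stable and low-cost benchmark compression via BestRand. arXiv:2611.00883, 2026.
- A. Montanari. Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.*, 2008.
- K. L. Morgan and D. B. Rubin. Rerandomization to improve covariate balance in experiments. *Ann. Statist.*, 2012.
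- R. I. Oliveira. The lower tail of random quadratic forms with applications to ordinary least squares. *Probab. Theory Related Fields*, 2016.
- P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012.
- A. Rudi, R. Camoriano and L. Rosasco. Less is more: Nyström computational regularization. *NeurIPS*, 2015.
- K. Schindl and Z. Branson. A unified framework for rerandomization using quadratic forms. arXiv:2403.12815, 2024.
- Y. Wang and X. Li. Asymptotic theory of the best-choice rerandomization using the Mahalanobis distance. arXiv:2312.02513, 2023.

## Appendix A. Limitations

The theorems concern the Gaussian limit (1). We do not quantify how large $k$ must be for a given $p$ and $m$, which matters when $m$ is exponentially large. The constants in Theorem 1 are not optimized and give no useful numerical guarantee at $p=5$. We report no experiments.

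The MAE is averaged over the population from which the probes are drawn. A small held-out test panel adds its own sampling noise, and shifts in the model population are not covered.

## Appendix B. Full Proofs and Derivations

### B.1 Notation and basic conventions

Write $\ell=\log m$, and let $\Phi$ be the standard normal distribution function. For a set $\mathcal M$ of models, put $\mathcal E_{\mathcal M}(z)=\langle\mathbf 1_{i\in\mathcal M}(|z_i|-\kappa\sigma_i)\rangle$. We use the following standard facts, with $\xi$ a standard Gaussian vector.

- **Gaussian concentration.** If $f$ is $L$-Lipschitz, then $\log\mathbb Ee^{\lambda(f(\xi)-\mathbb Ef(\xi))}\le\lambda^2L^2/2$.
- **Gibbs' inequality.** For probability measures $\rho$ and $\nu$ and bounded $f$, $\log\int e^f\,d\nu\ge\int f\,d\rho-\mathrm{KL}(\rho\|\nu)$.
- **Anderson (1956).** If $z$ is centered Gaussian and $\mathcal K$ is symmetric and convex, then $\Pr(z\notin\mathcal K)\le\Pr(z+v\notin\mathcal K)$ for every $v$.
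- **Laurent and Massart (2000, Lemma 1).** For nonzero $r$ with $r_i\ge0$ and $x>0$, $\Pr\big(\sum_i r_i(\xi_i^2-1)\le-2\|r\|_2\sqrt x\big)\le e^{-x}$.

**Proposition B.1.** Fix $M,p,m$ and $n\ge2$. Consider benchmarks for which $\min\{k,N-k\}\to\infty$, the score covariance converges to a matrix with positive diagonal, and $a$ converges. Then the normalized error of BestRand converges in law to (1).

**Proof.** We use the finite-population central limit theorem: for bounded populations with convergent covariance, the normalized error of a uniform sample mean is asymptotically Gaussian with that covariance, provided the sample and its complement both grow (Hájek, 1960; Ling et al., 2026, Proposition C.2).

Split each candidate's error into the pool mean minus the full mean, and the candidate mean minus the pool mean. The first part converges to $\sqrt a\,g^0$. This follows from Chebyshev's inequality if the limit $a$ is zero, and otherwise from the theorem, since then $N-|P|\to\infty$.

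The pool covariance converges in probability to the limiting score covariance, and $|P|-k\to\infty$. Given the pool, the $m$ second parts are independent. Their joint conditional law therefore converges in probability to that of $(\sqrt{1-a}\,g^j)_{j\le m}$. BestRand minimizes $D$ over these parts, and the limiting minimizer is almost surely unique. The continuous mapping theorem finishes the proof. ∎

**The tilted Gaussian.** Fix $J$. Let $\theta_1,\dots,\theta_p$ be the eigenvalues of the probe covariance $K=(\Gamma_{J_lJ_{l'}})_{l,l'}$. A vector $g\sim\nu_0:=\mathcal N(0,\Gamma)$ can be written as a linear image of $\xi$ so that $D(g)=\sum_j\theta_j\xi_j^2$.

For $\beta>0$, define the probability measure
$$d\nu_\beta\propto e^{-\beta D/2}\,d\nu_0.$$
Under $\nu_\beta$, the coordinate $\xi_j$ has variance $(1+\beta\theta_j)^{-1}$. Thus $\nu_\beta=\mathcal N(0,\Gamma_\beta)$ with $\mathrm{Cov}(R\mid J)\preceq\Gamma_\beta\preceq\Gamma$. Write $s_i^2=(\Gamma_\beta)_{ii}$ and define
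$$\Delta=\langle\sigma_i^2-s_i^2\rangle,\qquad 
\Lambda=\tfrac12\sum_l\log(1+\beta\sigma_{J_l}^2)-\tfrac12\sum_j\log(1+\beta\theta_j).$$
Here $\Delta$ is the average variance removed, and $\Lambda\ge0$ by Hadamard's determinant inequality. Finally,
$$\mathrm{KL}(\beta):=\mathrm{KL}(\nu_\beta\|\nu_0)=\tfrac12\sum_j\omega(\beta\theta_j),\qquad
\omega(x)=\int_0^x\frac{y\,dy}{(1+y)^2}.$$
Comparing integrands gives
$$\omega(2x)\le4\omega(x),\qquad \tfrac14\log(1+x^2)\le\omega(x)\le x-\log(1+x)\le\tfrac12x^2.\tag{3}$$

### B.2 Basic lemmas: search, random probes and concentration

The first lemma replaces the search by a tilted Gaussian.

**Lemma B.2.** Fix $J$ and suppose $\mathrm{KL}(\beta)\le\ell/4$. There is an event $\Omega$, determined by $g^1,\dots,g^m$, such that $\Pr(\Omega^c)\le2e^{-\sqrt m/8}$ and
$$\mathbb E[G(g^*)\mathbf 1_\Omega]\le2\int G\,d\nu_\beta\quad\text{for every convex }G\ge0.$$

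**Proof.** First, we show that $q(u)=\mathbb E[G(g)\mid D(g)\le u]$ is nondecreasing.

Let $\theta_1,\dots,\theta_d$ be the positive eigenvalues and put $Y_j=\theta_j\xi_j^2$. Average $G$ over the signs of $\xi_1,\dots,\xi_d$ and over the remaining coordinates. The result is convex and even in each $\xi_j$, so it is nondecreasing in each $Y_j$. It therefore suffices to couple the laws of $(Y_j)$ given $\sum_jY_j\le u$ monotonically in $u$.

Let $f$ be the density of $Y_1$, which is decreasing. Let $F$ and $H$ be the distribution functions of $\sum_{j\ge1}Y_j$ and $\sum_{j\ge2}Y_j$. The function $H$ is log-concave, since it is a marginal of a log-concave function (Prékopa's theorem).

Given the constraint, $Y_1$ has density $f(y)H(u-y)/F(u)$. By log-concavity of $H$, this family has a monotone likelihood ratio, so $Y_1$ increases stochastically with $u$. Moreover, for $0\le b\le u$,
$$\Pr\Big(u-Y_1\le b\ \Big|\ \sum_jY_j\le u\Big)=\frac1{F(u)}\int_0^bf(u-s)H(s)\,ds,$$
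which is nonincreasing in $u$. So $u-Y_1$ also increases stochastically with $u$.

Take $Y_1$ to be its conditional quantile at a uniform level $v$. Then $u-Y_1$ is its own quantile at level $1-v$, so both are nondecreasing in $u$. Given $Y_1$, the remaining variables are conditioned to have sum at most $u-Y_1$. Induction on $d$ completes the coupling.

Second, let $t$ be the median of $D$ under $\nu_\beta$. Draw $z\sim\nu_\beta$, and let $U$ equal $D(z)$ plus an independent exponential variable of rate $\beta/2$. Given $U$, the law of $z$ is $\nu_0(\cdot\mid D\le U)$. Since $\Pr(U\ge t)\ge1/2$,
$$\int G\,d\nu_\beta=\mathbb E\,q(U)\ge q(t)/2.$$
Data processing for the event $\{D\le t\}$ gives $\mathrm{KL}(\beta)\ge\frac12\log\frac1{4F(t)}$. Hence $F(t)\ge1/(4\sqrt m)$.

Third, let $T$ be the second smallest candidate imbalance and put $\Omega=\{T\le t\}$. Given $T$, the law of $g^*$ is $\nu_0(\cdot\mid D\le T)$. Thus $\mathbb E[G(g^*)\mathbf 1_\Omega]\le q(t)$. With $X\sim\mathrm{Bin}(m,F(t))$,
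$$\Pr(\Omega^c)=\Pr(X\le1)\le2\,\mathbb E2^{-X}\le2e^{-mF(t)/2}\le2e^{-\sqrt m/8}.\qquad∎$$

The next lemma is the main step. It bounds the correlation left after tilting in terms of the variance removed.

**Lemma B.3.** Fix $\beta\in(0,1]$ and $\tau>0$, and put $b=\tau+p\beta\Delta$. With probability at least $1-e^{-\tau}$ over $J$, there is a set $B$ of models such that $A=M^{-1}(\Gamma_\beta)_{B^c\times B^c}$ satisfies
$$\Lambda\le b,\qquad\frac{|B|}M\le\frac{4b}p,\qquad\|A\|_{\rm op}\le\frac{16}{p\beta},\qquad\|A\|_F\le\frac{32\sqrt b}{p\beta}.\tag{4}$$

**Proof.** First, we average over the probes. Put
$$\psi_i(y)=\sqrt{1+\beta\sigma_i^2}\,e^{-\beta y^2/2},\qquad\Psi(z)=\langle\psi_i(z_i)\rangle.$$
The product $\prod_l\psi_{J_l}(z_{J_l})$ equals $e^\Lambda\,d\nu_\beta/d\nu_0$, and its expectation over $J$ is $\Psi(z)^p$. Therefore
$$\mathbb E_J\Big[e^\Lambda\int\Psi^{-p}\,d\nu_\beta\Big]=1.$$
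Markov's inequality and $\Psi^{-p}\ge e^{p(1-\Psi)}$ show that, with probability at least $1-e^{-\tau}$,
$$\Lambda+\log\int e^{p(1-\Psi)}\,d\nu_\beta\le\tau.\tag{5}$$
Fix a $J$ satisfying (5).

Second, we test (5) against Gaussians with larger covariance. Represent $\nu_\beta$ by $z_i=x_i^\top\xi$, where $\|x_i\|=s_i$. For a matrix $Y\succeq0$, put $w_i=\beta x_i^\top Yx_i/2$. If $\xi\sim\mathcal N(0,I+Y)$, then, using $1+\beta s_i^2\le2$,
$$\mathbb E\psi_i(z_i)=\sqrt{\frac{1+\beta\sigma_i^2}{1+\beta s_i^2+2w_i}}\le\frac\beta2(\sigma_i^2-s_i^2)+(1+w_i)^{-1/2}.$$
Define
$$\chi(w)=1-(1+w)^{-1/2},\qquad \Theta(Y)=p\langle\chi(w_i)\rangle-\tfrac12\big[\operatorname{tr}Y-\log\det(I+Y)\big].$$
Gibbs' inequality and (5) give $\Lambda+\Theta(Y)\le b$ for every $Y\succeq0$. Taking $Y=0$ gives $\Lambda\le b$. Since $\Lambda\ge0$, we also have $\Theta\le b$.

Third, we maximize $\Theta$. It tends to $-\infty$ as $\operatorname{tr}Y\to\infty$, so it has a maximizer $Y\succeq0$. Put $S=Y(I+Y)^{-1}$. At the maximizer, the derivative is nonpositive in every positive semidefinite direction and zero in the direction $Y$. These two conditions read
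$$p\beta\,\langle\chi'(w_i)x_ix_i^\top\rangle\preceq S,\qquad p\langle w_i\chi'(w_i)\rangle=\tfrac12\operatorname{tr}(Y-S).\tag{6}$$
Substituting the second into $\Theta$ yields
$$\begin{aligned}
b\ge\Theta(Y)&=p\langle\chi(w_i)-w_i\chi'(w_i)\rangle+\tfrac12\big[-\log\det(I-S)-\operatorname{tr}S\big]\\
&\ge p\langle\chi(w_i)-w_i\chi'(w_i)\rangle+\tfrac14\|S\|_F^2.
\end{aligned}$$

Let $B=\{i:w_i>3\}$. The function $\chi(w)-w\chi'(w)$ is nonnegative and increasing, and it equals $5/16$ at $w=3$. Hence $|B|/M\le4b/p$ and $\|S\|_F\le2\sqrt b$.

Outside $B$ we have $\chi'(w_i)\ge1/16$, so (6) gives
$$\langle\mathbf 1_{i\notin B}\,x_ix_i^\top\rangle\preceq\frac{16}{p\beta}\,S.$$
The left side has the same nonzero eigenvalues as $A$. Since $S\preceq I$, both norm bounds follow. ∎

The last lemma converts these norm bounds into concentration of the MAE.

**Lemma B.4.** Let $z\sim\mathcal N(0,\Sigma)$ with $\Sigma_{ii}\le\sigma_i^2$. Let $\mathcal M$ be a set of models and put $A=M^{-1}\Sigma_{\mathcal M\times\mathcal M}$. If $\lambda\ge0$ and $\lambda\|A\|_{\rm op}\le1/8$, then
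$$\log\mathbb Ee^{\lambda\mathcal E_{\mathcal M}(z)}\le-\frac\lambda6\langle\mathbf 1_{i\in\mathcal M}(\sigma_i^2-\Sigma_{ii})\rangle+8\lambda^2\|A\|_F^2.$$

**Proof.** Write $z_i=x_i^\top\xi$. The matrix $\tilde A=\langle\mathbf 1_{i\in\mathcal M}x_ix_i^\top\rangle$ has the same nonzero eigenvalues as $A$. For $\eta>0$ and $Z\sim\mathcal N(0,1)$, put
$$u_i^2=\tfrac12(\sigma_i^2-\Sigma_{ii})+\eta,\qquad h_i(y)=\mathbb E|y+u_iZ|,\qquad F(\xi)=\langle\mathbf 1_{i\in\mathcal M}h_i(x_i^\top\xi)\rangle.$$
The function $F$ is smooth, even and convex, and $F\ge\langle\mathbf 1_{i\in\mathcal M}|z_i|\rangle$. As $\eta\downarrow0$,
$$\mathbb Eh_i(z_i)\to\kappa\sqrt{(\sigma_i^2+\Sigma_{ii})/2}\le\kappa\sigma_i-\tfrac16(\sigma_i^2-\Sigma_{ii}).$$
It therefore suffices to prove $\log\mathbb EG\le8\lambda^2\|A\|_F^2$ for $G=e^{\lambda(F-\mathbb EF)}$.

Let $\xi_r=r\xi+\sqrt{1-r^2}\,\xi'$, where $\xi'$ is an independent copy of $\xi$. Since $F$ is even,
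$$\operatorname{Cov}(F,G)=\int_0^1(1-r)\,\mathbb E\operatorname{tr}\big[\nabla^2F(\xi_r)\nabla^2G(\xi)\big]\,dr.\tag{7}$$
To verify (7), expand in Hermite polynomials. The function $F$ has no component of degree one, and degree $j\ge2$ receives the weight $\int_0^1(1-r)j(j-1)r^{j-2}\,dr=1$.

The function $h_i''$ is twice the $\mathcal N(0,u_i^2)$ density. Since $u_i^2+\Sigma_{ii}\ge1/8$,
$$\mathbb E[h_i''(x_i^\top\xi_r)\mid\xi]\le\frac{\kappa}{\sqrt{u_i^2+(1-r^2)\Sigma_{ii}}}\le\frac{\kappa\sqrt8}{\sqrt{1-r^2}}.$$
Now $\nabla^2G\succeq0$ and $\kappa\sqrt8\int_0^1(1-r)(1-r^2)^{-1/2}dr=\kappa\sqrt8\,(\pi/2-1)<2$. So (7) and Gaussian integration by parts give
$$\mathbb E[(F-\mathbb EF)G]\le2\,\mathbb E\operatorname{tr}[\tilde A\nabla^2G]=\mathbb E[QG],\qquad Q=2(\xi^\top\tilde A\xi-\operatorname{tr}\tilde A).$$
By convexity of the exponential, $e^{\lambda Q}\ge G+\lambda G\,(Q-F+\mathbb EF)$. Hence $\mathbb EG\le\mathbb Ee^{\lambda Q}$. If $\alpha_j$ are the eigenvalues of $\tilde A$, then $4\lambda\alpha_j\le1/2$ and
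$$\log\mathbb Ee^{\lambda Q}=\tfrac12\sum_j\big[-\log(1-4\lambda\alpha_j)-4\lambda\alpha_j\big]\le8\lambda^2\|A\|_F^2.\qquad∎$$

### B.3 Proof of Theorem 1: the upper bound

**Proposition B.5.** Fix $J$ and $\beta\in(0,1]$, and put $V=\varepsilon+\Delta$. Suppose that $\mathrm{KL}(\beta)\le\ell/4$ and that (4) holds with some $\tau\le p\beta V$. Then
$$\Pr(\mathcal E(E^*)>\varepsilon\mid J)\le2e^{-\sqrt m/8}+2e^{-ch},\qquad h=\min\{p\beta V,\ \beta^{-2},\ n_{\rm eff}\}.$$

**Proof.** Let $z\sim\mathcal N(0,\Sigma)$ with $\Sigma=a\Gamma+(1-a)\Gamma_\beta$. For $\lambda\ge0$, apply Markov's inequality and Lemma B.2 with the convex function
$$G(y)=\mathbb E\exp\Big(\lambda\big[\mathcal E(\sqrt a\,g^0+\sqrt{1-a}\,y)-\varepsilon\big]\Big).$$
The probability in question is then at most $2e^{-\sqrt m/8}+2\,\mathbb Ee^{\lambda(\mathcal E(z)-\varepsilon)}$.

Put $\delta_B=|B|/M$ and $A'=M^{-1}\Sigma_{B^c\times B^c}$. Since $\Sigma=\Gamma_\beta+a(\Gamma-\Gamma_\beta)$, the matrix $A'-A$ is positive semidefinite with trace at most $a\Delta$. Using (4) and $b\le2p\beta V$, we obtain
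$$\|A'\|_{\rm op}\le\frac{17V}h,\qquad 
\|A'\|_F^2+\delta_B^2\le CV^2\Big(\frac1{p\beta V}+a^2+\beta^2\Big)\le\frac{CV^2}h.$$

Split $\mathcal E=\mathcal E_{B^c}+\mathcal E_B$ and apply the Cauchy–Schwarz inequality. Lemma B.4 controls the first part. The second part is $\delta_B$-Lipschitz in the underlying standard Gaussian vector, and its mean is at most $-\frac16\langle\mathbf 1_{i\in B}(\sigma_i^2-\Sigma_{ii})\rangle$. Also $\langle\sigma_i^2-\Sigma_{ii}\rangle=(1-a)\Delta\ge\Delta/2$. Thus, whenever $\lambda\|A'\|_{\rm op}\le1/16$,
$$\log\mathbb Ee^{\lambda(\mathcal E(z)-\varepsilon)}\le-\lambda\varepsilon-\frac{\lambda\Delta}{12}+16\lambda^2\|A'\|_F^2+\lambda^2\delta_B^2\le-\frac{\lambda V}{12}+\frac{C\lambda^2V^2}h.$$
Take $\lambda$ to be a sufficiently small absolute multiple of $h/V$. ∎

**Choosing the tilt.** We may assume $\mathcal I\ge1$, since otherwise the upper bound is trivial. Then $p\varepsilon\ge1$ and $\ell\ge1$. Set
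$$\beta_0=\min\big\{(p\varepsilon)^{-1/3},\ \tfrac14\sqrt{\ell/p}\big\}\le1.$$
It satisfies $p\beta_0\varepsilon\ge\mathcal I/4$ and $\beta_0^{-2}\ge\mathcal I$. Let $\beta(J)$ be the largest number in the grid $\{2^{-j}\beta_0:j\ge0\}$ for which $\mathrm{KL}(\beta)\le\ell/4$.

**Case 1: $\beta(J)=\beta_0$.** Apply Lemma B.3 at $\beta_0$ with $\tau=p\beta_0\varepsilon$. Except on a set of probes of probability at most $e^{-\mathcal I/4}$, Proposition B.5 applies with $h\ge\mathcal I/4$.

**Case 2: $\beta=\beta(J)<\beta_0$.** Since $\mathrm{KL}(2\beta)>\ell/4$, (3) gives
$$\ell/16<\mathrm{KL}(\beta)\le\ell/4.\tag{8}$$
Lemma B.3 requires a deterministic tilt, so we first confine $\beta(J)$ to a short deterministic list.

Let $W=\sum_j\theta_j^2=\sum_{l,l'}\Gamma_{J_lJ_{l'}}^2$ and $\bar W=\mathbb EW$. By (3),
$$\tfrac18\log(1+\beta^2W)\le\mathrm{KL}(\beta)\le\tfrac14\beta^2W.$$
Together with (8), this gives $1/4\le\beta^2W\le m^2$.

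Each summand of $W$ lies in $[0,1]$ and shares an index with at most $4p$ summands. Hence $\operatorname{Var}W\le4p\bar W$. If $\bar W>mp$, Chebyshev's inequality gives $\Pr(W<\bar W/2)\le16/m$. If $\bar W\le mp$, the diagonal terms give $W\ge p/16\ge\bar W/(16m)$. Markov's inequality gives $\Pr(W>m\bar W)\le1/m$.

Thus, outside an event of probability at most $17/m$, Case 2 implies
$$\frac1{4m\bar W}\le\beta(J)^2\le\frac{16m^3}{\bar W}.$$
This range contains at most $C\ell$ grid points. Apply Lemma B.3 at each of them with $\tau=\ell/64$. The total failure probability is at most $C\ell e^{-\ell/64}$.

Outside these events, (4) holds at $\beta=\beta(J)$. Use $\log(1+x)\ge x-x^2/2$ and $\sum_l\sigma_{J_l}^2=\sum_j\theta_j$, followed by (3), (8) and $p\beta^2\le\ell/16$:
$$\Lambda\ge\tfrac12\sum_j\big[\beta\theta_j-\log(1+\beta\theta_j)\big]-\frac{p\beta^2}4\ge\mathrm{KL}(\beta)-\frac\ell{64}\ge\frac{3\ell}{64}.$$
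Since $\Lambda\le\tau+p\beta\Delta$, it follows that $p\beta\Delta\ge\ell/32\ge\tau$. Proposition B.5 therefore applies with $h\ge\mathcal I/32$.

**Assembling the bound.** Combining the two cases and using $\mathcal I\le\ell$,
$$\mathrm{Risk}\le e^{-\mathcal I/4}+\frac{17}m+C\ell e^{-\ell/64}+2e^{-\sqrt m/8}+2e^{-c\mathcal I}\le Ce^{-c\mathcal I}.\qquad∎$$

### B.4 Proof of Theorem 1: the lower bound

It suffices to prove $\mathrm{Risk}\ge ce^{-Cx}$ for each of the four terms $x$ in $\mathcal I$. Every example consists of independent groups of identical models with unit variances. Such a $\Gamma$ comes from a binary benchmark: let the items run repeatedly through all binary strings of a fixed length, and let each model copy one coordinate.

Two of the bounds use the following *family benchmark*. A family of $\lfloor\delta M\rfloor$ models has a shared error $E_{\rm fam}$, all other models are independent, and $M\to\infty$. The selected errors of the unprobed independent models are independent standard normals. By the law of large numbers,
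$$\mathcal E(E^*)\ge\delta\big(|E_{\rm fam}|-\kappa\big)-o_{\Pr}(1).\tag{9}$$

**The term $(p\varepsilon)^{2/3}$.** Let $y=\max\{1,(p\varepsilon)^{1/3}\}$ and $\delta=\varepsilon/y$. If the family contains no probe, then $E_{\rm fam}\sim\mathcal N(0,1)$. By (9),
$$\mathrm{Risk}\ge(1-\varepsilon/y)^p\cdot2\Phi(-\kappa-y)\ge c\,e^{-C(p\varepsilon)^{2/3}}.\tag{10}$$
This argument also applies to $R$ and to every rule allowed in Theorem 2.

**The term $n_{\rm eff}$.** Suppose $a>0$ and take $M=1$. With probability $\Phi(-1/\sqrt a)$, the variable $g^0$ has the sign of $g^*$ and satisfies $|g^0|\ge1/\sqrt a$. Then $|E^*|\ge1>\kappa+\varepsilon$. Hence $\mathrm{Risk}\ge ce^{-Cn_{\rm eff}}$.

**The term $\log m$.** Let $d=\lceil2000\log(2m)\rceil$. If $d>p$, then $(p\varepsilon)^{2/3}\le C\ell$ and (10) suffices.

Otherwise take $M=d$ and $\Gamma=I$. Let $r_i$ be the number of probes equal to $i$, so that $D(z)=\sum_ir_iz_i^2$. Since $\mathbb E\|r\|_2^2\le2p^2/d$, we have $\|r\|_2^2\le4p^2/d$ with probability at least $1/2$. For such probes, the Laurent–Massart bound gives
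$$\Pr\big(D(g)\le0.95^2p\big)\le e^{-d/2000}\le\frac1{2m}.$$
So candidates $2,\dots,m$ all have imbalance above $0.95^2p$ with probability at least $1/2$.

Independently, with probability at least $e^{-Cd}$, we have $g_i^1\in[0.9,0.95]$ and $g_i^0\ge0.9$ for every $i$. The first candidate is then selected, and every $E_i^*$ is at least $0.9>\kappa+\varepsilon$. Hence $\mathrm{Risk}\ge ce^{-C\ell}$.

**The term $\varepsilon\sqrt{p\ell}$.** Fix a small absolute constant $c_1$. If $\varepsilon\sqrt{p\ell}>\ell$, the previous bound suffices. If $\ell>c_1p$, then $(p\varepsilon)^{2/3}\le1+C\varepsilon\sqrt{p\ell}$ and (10) suffices. We may therefore assume
$$p\varepsilon\le\sqrt{p\ell},\qquad\ell\le c_1p.$$
In particular, $p$ is large.

Take the family benchmark with $\delta=2\varepsilon$. With probability at least $1/2-o(1)$ as $M\to\infty$, the family contains $r\le4p\varepsilon$ probes and the other $d=p-r\ge0.6p$ probes are distinct. Candidate $j$ then has imbalance $rZ_j^2+Q_j$. Here $Z_j\sim\mathcal N(0,1)$ is its family coordinate, and $Q_j\sim\chi_d^2$ is independent of $Z_j$.

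Let $F$ be the $\chi_d^2$ distribution function and define $t$ by $F(t)=1/m$. The Laurent–Massart bound gives $t\ge d-2\sqrt{d\ell}$. For $c_1$ small, every $u\in[t-9r,t]$ therefore satisfies
$$u\ge d-38\sqrt{p\ell}\ge d/2,\qquad\sqrt{p/\ell}\le u/2.$$
Using $\log(1-x)\ge-x-x^2$ on $[0,1/2]$,
$$\frac{F(u)}{F'(u)}=\int_0^u\Big(1-\frac su\Big)^{d/2-1}e^{s/2}\,ds\ge\int_0^{\sqrt{p/\ell}}\exp\Big(-\frac{s(d-u)}{2u}-\frac{d\,s^2}{2u^2}\Big)\,ds\ge c\sqrt{p/\ell}.$$
Integrating $(\log F)'$ over $[t-9r,t]$ gives
$$F(t-9r)\ge m^{-1}e^{-C\varepsilon\sqrt{p\ell}}.$$

Candidate $j$ is selected whenever $Z_j\in[2,3]$, $Q_j\le t-9r$, and $Q_{j'}>t$ for all $j'\ne j$. These $m$ events are disjoint, and their total probability is
$$m\,\Pr(2\le Z_1\le3)\,F(t-9r)\,(1-1/m)^{m-1}\ge c\,e^{-C\varepsilon\sqrt{p\ell}}.$$
Independently, the family coordinate of $g^0$ is nonnegative with probability $1/2$. Then $E_{\rm fam}\ge2\sqrt{1-a}\ge\sqrt2$. Since $2\varepsilon(\sqrt2-\kappa)>\varepsilon$, (9) completes the proof. ∎

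### B.5 Proof of Theorem 2

For the lower bound, use (10) with $y=(p\varepsilon)^{1/3}\to\infty$. The logarithm of its middle expression is $-(1+o(1))y^2-(\frac12+o(1))y^2$.

For the upper bound, fix $\eta\in(0,1/2)$ and let $L=\sqrt{2\log(2p)}$. Write $\mathcal E(R)=X_1+X_2$, where
$$X_1=\langle\min(|R_i|,L)-\kappa\sigma_i\rangle,\qquad X_2=\langle(|R_i|-L)_+\rangle.$$

**The moderate errors.** Apply Lemma B.3 with $\beta=1/[48(L+1)]$ and $\tau=p\beta\eta\varepsilon$. Suppose (4) holds, and put $V=\eta\varepsilon+\Delta$. Then $b=p\beta V$ and $\delta_B=|B|/M\le4\beta V$. Moreover,
$$X_1\le\mathcal E_{B^c}(R)+L\delta_B,\qquad\langle\mathbf 1_{i\notin B}(\sigma_i^2-s_i^2)\rangle\ge\Delta-\delta_B.$$
Since $\mathrm{Cov}(R\mid J)\preceq\Gamma_\beta$, replacing the law of $R$ by $\nu_\beta$ cannot decrease the expectation of a convex function. Lemma B.4 therefore gives, for $0\le\lambda\le p\beta/128$,
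$$\log\Pr(X_1>\eta\varepsilon\mid J)\le-\frac{\lambda V}6+\lambda(L+1)\delta_B+\frac{C\lambda^2V}{p\beta}\le-\frac{\lambda V}{12}+\frac{C\lambda^2V}{p\beta}.$$
Take $\lambda$ to be a small absolute multiple of $p\beta$ and add the probability that (4) fails. This yields
$$\Pr(X_1>\eta\varepsilon)\le2e^{-c\eta p\varepsilon/L}.\tag{11}$$

**The large errors.** Put $\varepsilon'=(1-\eta)\varepsilon$. The set $\mathcal K=\{z:\langle(|z_i|-L)_+\rangle\le\varepsilon'\}$ is symmetric and convex.

Given $J$, the vector $g$ is the sum of $R$ and a linear function of the probe coordinates, which are independent of $R$. By a union bound, all probe coordinates lie in $[-L,L]$ with probability at least $1-pe^{-L^2/2}=1/2$. Apply Anderson's inequality given these coordinates, and then average over $J$:
$$\Pr(R\notin\mathcal K)\le2\Pr\big(g\notin\mathcal K,\ \max_l|g_{J_l}|\le L\big)=2\,\mathbb E\big[\mathbf 1_{g\notin\mathcal K}(1-f)^p\big],$$
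where $f=\langle\mathbf 1_{|g_i|>L}\rangle$.

Let $Q=\langle e^{(1-\eta)g_i^2/2}\rangle$, so that $\mathbb EQ\le\eta^{-1/2}$. If $g\notin\mathcal K$, then $f>0$, and the coordinates with $|g_i|>L$ have average magnitude at least $y=\varepsilon'/f$. Jensen's inequality gives $Q\ge fe^{(1-\eta)y^2/2}$. Using also $ye^{-\eta y^2/2}\le\eta^{-1/2}$,
$$(1-f)^p\le\frac{Qy}{\varepsilon'}\exp\Big(-\frac{p\varepsilon'}y-\frac{(1-\eta)y^2}2\Big)\le\frac{Q}{\varepsilon'\sqrt\eta}\exp\Big(-\frac{p\varepsilon'}y-\frac{(1-2\eta)y^2}2\Big).$$
Maximizing over $y>0$ and taking expectations gives
$$\Pr(X_2>\varepsilon')\le\frac2{\eta\varepsilon'}\exp\Big(-\frac32(1-2\eta)^{1/3}(p\varepsilon')^{2/3}\Big).\tag{12}$$

**Assembling the bound.** The hypothesis $p\varepsilon/(\log p)^{3/2}\to\infty$ implies that $p\varepsilon/L\gg(p\varepsilon)^{2/3}$ and $\log(1/\varepsilon)=o((p\varepsilon)^{2/3})$. Bounds (11) and (12) are uniform in $M$ and $\Gamma$. Add them, let $p\to\infty$, and then let $\eta\downarrow0$. ∎

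## Appendix C. Related Work

### C.1 Benchmark compression

The closest work is Ling et al. (2026), who introduce BestRand and its Gaussian model. They show that ideal probe matching reduces the variance of the common shift, and they note that this does not bound the MAE tail. Theorem 1 supplies that bound, removes equal correlation, and includes the finite pool and finite search. Das et al. (2026) use a few models to calibrate the size of a random subset. Bowyer et al. (2026) treat compression as feature selection followed by regression.

### C.2 Rerandomization

Keeping the best-balanced of several random draws is known in experimental design as best-choice rerandomization. Wang and Li (2023) derive its limit law under the Mahalanobis distance, building on Morgan and Rubin (2012) and Li et al. (2018). Schindl and Branson (2024) study general quadratic criteria, including the Euclidean one. These works fix the covariates and express the gain through their relation to an outcome. Here the covariates are a random sample of the outcomes, which makes a guarantee possible without assuming any such relation.

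### C.3 Conditioning on random coordinates

The principle that revealing random coordinates reduces correlation is the pinning lemma (Montanari, 2008; Raghavendra and Tan, 2012). Eldan (2020) obtains related decompositions from Gaussian observations. For a Gaussian vector, the covariance that remains is the residual of uniform Nyström sampling (Bach, 2013; Rudi et al., 2015).

The standard distribution-free bounds are of order $1/p$ for the mean squared residual covariance and $(\log p)/p$ for its normalized operator norm. Used directly with variance or Lipschitz bounds, they lead to margins of order $p^{-1/2}$ at best, and they do not address finite search. Theorem 1 reaches the optimal margin $1/p$ and determines how much search it requires.

## Appendix D. Novelty and Contribution

To our knowledge, the four-term risk law in Theorem 1 and the optimal exponent in Theorem 2 are new. The lemmas are tools for these results and draw on earlier ideas.

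- The monotonicity step in Lemma B.2 is modeled on Efron (1965), whose log-concavity hypothesis excludes $\chi_1^2$ variables. Wang and Li (2023) prove that the gain increases with the candidate count under the Mahalanobis criterion.
- The change of measure in Lemma B.3 follows the PAC-Bayesian approach to random matrices of Catoni (2016) and Oliveira (2016).
- Identity (7) is a covariance interpolation formula of the kind developed by Houdré et al. (1998). Bounds like Lemma B.4 for functions with bounded second derivatives appear in Adamczak and Wolff (2015).
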